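# The Optimal Bias Exponent of Self-Normalized Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalized importance sampling (SNIS) with $M$ samples has a bias of order $1/M$. If the importance weights are at most $\omega$ times their mean, the BR-SNIS method of Cardoso et al. lowers the bias to roughly $e^{-M/(2\omega)}$. The optimum for estimators with nonnegative weights is known to be roughly $e^{-M/\omega}$. We determine how far the bias can be reduced by any method that keeps the error guarantees of SNIS. For every $\omega\ge7$ the answer is $e^{-(\beta(\omega)+o(1))M}$, with an explicit exponent $\beta(\omega)=\pi^2/(2\omega)+O(\omega^{-2})$. Every smaller exponent is attained by a reweighting of the SNIS sample that has exponentially little negative weight and the same asymptotic mean squared error as SNIS. Every larger exponent forces an exponentially large mean squared error on some problem and rules out sub-Gaussian error bounds with subexponential constants, even for adaptive algorithms.

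## 1 Introduction

**Background and previous work:** Let $\lambda$ be a proposal distribution and $w$ a bounded positive weight function. The target is $\mu(\mathrm dx)=w(x)\lambda(\mathrm dx)/\lambda(w)$; we keep the letter $\pi$ for the circle constant. The task is to estimate $\mu(f)$, where $\|f\|_\infty\le1$, without knowing $\lambda(w)$. We call $\mathsf P=(\lambda,w,f)$ a *problem* and write
$$
\omega(\mathsf P)=\frac{\|w\|_\infty}{\lambda(w)},\qquad \kappa(\mathsf P)=\frac{\lambda(w^2)}{\lambda(w)^2}\in[1,\omega(\mathsf P)],\qquad \mathcal P_\omega=\{\mathsf P:\omega(\mathsf P)\le\omega\}.
$$
Given independent draws $X^1,\dots,X^M$ from $\lambda$, the SNIS estimator is
$$
\widehat\mu_M=\sum_{i=1}^M\bar w_if(X^i),\qquad \bar w_i=\frac{w(X^i)}{\sum_jw(X^j)} .
$$
On every problem its bias is at most $12\kappa(\mathsf P)/M$ and its mean squared error (MSE) is at most $4\kappa(\mathsf P)/M$ [1, Theorem 2.1].

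Cardoso, Samsonov, Thin, Moulines and Olsson [4] showed that the same draws allow a far smaller bias. Their estimator, BR-SNIS, runs $k$ steps of iterated sampling importance resampling with $N$ candidates, so that $M=(N-1)k$. On $\mathcal P_\omega$, its bias bound [4, Theorem 3] decays like
$$
\Big(\frac{2\omega-1}{2\omega+N-2}\Big)^k\ \ge\ e^{-M/(2\omega-1)} .
$$
They also prove an MSE bound and a sub-Gaussian deviation bound [4, Theorem 4].

A better exponent follows from recent work on approximate sampling. Shin, Pang and Jun [16] and Kurennoy, Yarullin and Reid [11] proved that the minimax total variation error for selecting one of the $M$ draws is $(1-1/\omega)^M$. Equivalently, $2(1-1/\omega)^M$ is the least worst-case bias of a reweighting of the sample by nonnegative weights that sum to one.

**This paper:** An estimator need not come from a selection rule, so these results leave open the question raised by BR-SNIS. How small can the bias be at a fixed budget if the error guarantees of SNIS are to be kept? Some such requirement is needed: without it, Chebyshev polynomials give an exponent of order $\omega^{-1/2}$ (Section 2.2).

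We show that there is a sharp threshold $\beta(\omega)$ and compute it. For large $\omega$, the exponents compare as follows.

| Method | Bias exponent per sample |
|---|---|
| BR-SNIS guarantee [4] | $\sim 1/(2\omega)$ |
| Optimum with nonnegative weights [11, 16] | $\sim 1/\omega$ |
| Optimum under the error guarantees of SNIS | $\sim \pi^2/(2\omega)$ |

Our contributions are:

- an estimator that attains any exponent below $\beta(\omega)$ and whose MSE equals that of SNIS up to $O(M^{-3/2})$;
- a matching lower bound for all algorithms that evaluate $(w,f)$ at $M$ points;
- a non-asymptotic lower bound on the product of the worst-case bias and the worst-case MSE.

## 2 Main results

### 2.1 Statements

We first define the exponent. For $|s|\le1$ let
$$
J(s)=\int_0^s\operatorname{artanh}t\,\mathrm dt=\tfrac12\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big].
$$
For $0<a<1$ and $b>a$, put $r(t)=|(a^2-t^2)(b^2-t^2)|^{1/2}$. Determine $b=b(a)$ by
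$$
ab\int_0^a\frac{\operatorname{artanh}t}{t\,r(t)}\,\mathrm dt=\frac{\pi^2}2, \tag{1}
$$
and set
$$
\varphi(a)=\pi-\frac2\pi\int_0^a\frac{t\operatorname{artanh}t}{r(t)}\,\mathrm dt,\qquad
L(a)=J(a)+\frac2\pi\int_a^b\!\!\int_0^a\frac{r(s)\,t\operatorname{artanh}t}{r(t)\,(s^2-t^2)}\,\mathrm dt\,\mathrm ds. \tag{2}
$$
With $\theta_\omega=2\arcsin(\omega^{-1/2})$, define
$$
\beta(\omega)=L\big(\varphi^{-1}(\theta_\omega)\big).
$$

**Proposition 1.** *Equation (1) has a unique solution $b>a$. The functions $\varphi$ and $L$ are continuous on $(0,1)$. The function $\varphi$ is strictly increasing, and its range contains $\theta_\omega$ for every $\omega\ge7$. For such $\omega$ we have $\beta(\omega)>-\log(1-1/\omega)$, and*
$$
\beta(\omega)=\frac{\pi^2}{2\omega}+O(\omega^{-2})\qquad(\omega\to\infty).
$$

Our estimator is specified by real numbers $h_0,\dots,h_M$ with $h_0=1$ and $h_M=0$. Let $V_1,\dots,V_M$ be independent uniform variables on $(0,1)$, independent of the sample. Let $\mathrm{rk}_i$ be the rank of the key $V_i/w(X^i)$ among the $M$ keys, the smallest having rank one. Define
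$$
T_h=\sum_{i=1}^MW_if(X^i),\qquad W_i=\mathbb E\big[h_{\mathrm{rk}_i-1}-h_{\mathrm{rk}_i}\,\big|\,X^1,\dots,X^M\big]. \tag{3}
$$
The weights $W_i$ sum to one and are deterministic functions of $(\bar w_1,\dots,\bar w_M)$.

**Theorem 2.** *Let $\omega\ge7$ and $\gamma<\beta(\omega)$. There is $c>0$ such that, for all large $M$, one can choose $h$ so that the following hold.*

1. *For every $\mathsf P\in\mathcal P_\omega$, $\ |\mathbb E[T_h]-\mu(f)|\le e^{-\gamma M}$.*
2. *For every sample, $\ \sum_i(W_i)_-\le e^{-cM}$ and $\ \sum_i|W_i-\bar w_i|\le2\max_i\bar w_i+e^{-cM}$.*
3. *For every problem $\mathsf P$, in $\mathcal P_\omega$ or not, $\mathbb E[(T_h-\mu(f))^2]\le49\,\kappa(\mathsf P)/M$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|T_h-\mu(f)|\le4\,\omega(\mathsf P)\sqrt{\log(4/\delta)/M}.$$
4. *Uniformly on $\mathcal P_\omega$, $\ \mathbb E[(T_h-\mu(f))^2]=\mathbb E[(\widehat\mu_M-\mu(f))^2]+O(M^{-3/2})$.*

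The coefficients $h$ depend only on $(M,\omega,\gamma)$. If the assumed bound $\omega$ is wrong, parts 2 and 3 remain valid.

For the lower bounds, let $\lambda$ be Lebesgue measure on $[0,1)$, known to the user. An *algorithm with budget $M$* draws a random seed, evaluates $(w,f)$ at $M$ points, and returns a real number $T$. Each point, and the output, may be any measurable function of the seed and of the values already observed. With suprema taken over problems with this proposal, write
$$
\operatorname{bias}_\omega(T)=\sup_{\mathcal P_\omega}|\mathbb E[T]-\mu(f)|,\qquad
\operatorname{err}_{\alpha,\omega}(T)=\sup_{\mathcal P_\omega}\mathbb E\big[|T-\mu(f)|^\alpha\big]^{1/\alpha}.
$$

**Theorem 3.** *Let $\omega\ge7$ and $\gamma>\beta(\omega)$. There is $c>0$ such that, for all large $M$, every algorithm with budget $M$ and $\operatorname{bias}_\omega(T)\le e^{-\gamma M}$ has both of the following properties.*

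1. *On some problem with $\omega(\mathsf P)\le M$, its MSE exceeds $e^{cM}$.*
2. *For some $\mathsf P\in\mathcal P_\omega$ and some $\delta\in(0,1)$, $\ \mathbb P\big(|T-\mu(f)|>e^{cM}\sqrt{\log(4/\delta)}\big)>\delta$.*

Thus $\beta(\omega)$ is the supremum of the attainable exponents under either of two requirements. One is the MSE bound of SNIS on all problems. The other is a sub-Gaussian bound on $\mathcal P_\omega$, as in [4, Theorem 4(iii)]. Relaxing either by a factor $e^{o(M)}$ does not change the answer.

If the MSE is controlled only on $\mathcal P_\omega$, the exponent is still of order $1/\omega$.

**Theorem 4.** *For all $\omega\ge4$ and $M\ge1$, every algorithm with budget $M$ and $\operatorname{err}_{2,\omega}(T)<\infty$ satisfies*
$$
\operatorname{bias}_\omega(T)\cdot\operatorname{err}_{2,\omega}(T)^2\ \ge\ \Big(\frac{\omega-1}{\omega+8}\Big)^M .
$$

### 2.2 Elements of proofs

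We prove the central step, Theorem 7, here. The other proofs are in the appendices.

**From estimators to polynomials and back:** Write a real polynomial of degree at most $M$ in the Bernstein basis,
$$
H(p)=\sum_{k=0}^Mh_kB_k(p),\qquad B_k(p)=\binom Mkp^k(1-p)^{M-k},
$$
so that $h_0=H(0)$ and $h_M=H(1)$. Put $\|H\|_{\mathrm B}=\max_k|h_k|$ and $\|H\|_\omega=\max_{[1/\omega,1]}|H|$.

**Lemma 5.** *Let $h_0=1$, $h_M=0$ and $\eta=\max_{k\ge1}|h_k|$. On $\mathcal P_\omega$, the bias of (3) is at most $4M\|H\|_\omega$. For every sample,*
$$
\sum_i(W_i)_-\le2M\eta,\qquad \sum_i|W_i-\bar w_i|\le2\max_i\bar w_i+2M\eta .
$$

For example, let $H$ be $1-p$ times the Chebyshev polynomial of $[1/\omega,1]$ of degree $M-1$, normalized at $0$. This gives the exponent $\log\frac{\sqrt\omega+1}{\sqrt\omega-1}\sim2\omega^{-1/2}$ mentioned in the introduction, with no control of the variance.

**Lemma 6.** *Let $\omega>1$ and $\varepsilon\in(0,1)$, and let $T$ have budget $M$ and $\operatorname{err}_{2,\omega}(T)<\infty$. There is a polynomial $H$ of degree at most $M$ such that $H(0)=1$, $\|H\|_\omega\le\operatorname{bias}_\omega(T)+\varepsilon\omega$, and*
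$$
\Big(\sum_k|h_k|^\alpha B_k(p)\Big)^{1/\alpha}\le\operatorname{err}_{\alpha,1/p}(T)+\varepsilon/p\qquad(0<p\le1,\ \alpha\ge1).
$$

These lemmas reduce Theorems 2 and 3 to the following extremal problem.

**Theorem 7.** *Let $\omega\ge7$.*

*(a) If $\gamma<\beta(\omega)$, there is $c>0$ such that, for all large $M$, some $H$ of degree at most $M$ satisfies $h_0=1$, $h_M=0$, $\max_{k\ge1}|h_k|\le e^{-cM}$ and $\|H\|_\omega\le e^{-\gamma M}$.*

*(b) If $\gamma>\beta(\omega)$, there is $c>0$ such that, for all large $M$, every $H$ of degree at most $M$ with $H(0)=1$ and $\|H\|_\omega\le e^{-\gamma M}$ satisfies $\|H\|_{\mathrm B}\ge e^{cM}$.*

**The extremal problem in Fourier coordinates:** Write
$$
H(\sin^2(x/2))=\sum_{|n|\le M}\widehat H_ne^{inx}.
$$
The interval $[1/\omega,1]$ corresponds to $\theta_\omega\le|x|\le\pi$. A bound on the Bernstein coefficients becomes a decay condition on the Fourier coefficients.

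**Lemma 8.** *With $A=\max_{|n|\le M}|\widehat H_n|e^{MJ(n/M)}$, we have $A\le\|H\|_{\mathrm B}\le(M+1)(2M+1)A$.*

We therefore ask how well a function with this Fourier decay can be concentrated on $[-\theta_\omega,\theta_\omega]$. Both halves of the answer come from one family of entire functions with integer zeros. The next lemma gives the density of the zeros. In it, $a\in(0,1)$ is fixed and $b,\varphi,L$ are given by (1) and (2).

**Lemma 9.** *There is a continuous $\rho:[0,\infty)\to[0,1]$, with $\rho(0)=0$ and $\rho=1$ on $[a,b]$, such that*
$$
U(s)=\int_0^\infty\log|1-s^2/t^2|\,\rho(t)\,\mathrm dt
$$
*is Lipschitz on $\mathbb C$ and has the following properties.*

1. *$U=-J$ on $[-a,a]$, and $U\ge-J$ on $[-1,1]$.*
2. *$U=-L$ on $\mathbb R\setminus(-b,b)$, and $U\ge-L$ on $\mathbb R$.*
3. *$U(s)-\varphi\,|\operatorname{Im}s|$ is bounded on $\mathbb C$.*

Put $\mathcal E(z)=e^{MU(z/M)}$, $\langle z\rangle=2+|z|$ and $\operatorname{sinc}z=(\sin z)/z$.

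**Lemma 10.** *There is a positive integer $d$, depending only on $a$, with the following property. For every $M$ there is a symmetric set $\Lambda\subset\mathbb Z\setminus\{0\}$, containing all integers with $aM+1\le|n|\le bM$, such that $S(z)=\prod_{n\in\Lambda,\,n>0}(1-z^2/n^2)$ satisfies:*

1. *$|S(z)|$ and $|S(z)/(z-n)|$ are at most $\langle z\rangle^d\mathcal E(z)$, for all $z\in\mathbb C$ and $n\in\Lambda$;*
2. *$|S(z)|\ge\langle z\rangle^{-d}\mathcal E(z)$ if $|\operatorname{Im}z|\ge1$ or $\operatorname{Re}z\in\mathbb Z+\frac12$;*
3. *$|S'(n)|\ge\langle n\rangle^{-d}\mathcal E(n)$ for $n\in\Lambda$.*

In the next two proofs $\theta=\theta_\omega$ and $M$ is large. The positive constants $C,c_1,c_2,c_3$ depend only on $\omega$ and $\gamma$.

*Proof of Theorem 7(a).* By Proposition 1, choose $a$ with $\varphi<\theta$ and $L>\gamma$. Choose an integer $q$ so large that $\varepsilon=(d+2)\pi/q\le\theta-\varphi$, and let
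$$
\widetilde S(z)=S(z)\operatorname{sinc}^{d+2}(\pi z/q).
$$
All zeros of $\widetilde S$ are integers. By Lemma 10,
$$
|\widetilde S(z)|\le C\langle z\rangle^{-2}\mathcal E(z)e^{\varepsilon|\operatorname{Im}z|}. \tag{4}
$$

We will perturb the polynomial $(1-p)^M$, whose Bernstein coefficients are $(1,0,\dots,0)$. Its Fourier coefficients are the values at the integers of
$$
G(z)=\frac{4^{-M}(2M)!}{\Gamma(M+1+z)\Gamma(M+1-z)}=G(0)\prod_{j>M}(1-z^2/j^2).
$$
Chernoff's bound gives $0\le G(n)\le e^{-2MJ(n/M)}$ for $|n|\le M$. For real $|x|\le M/2$, Stirling's formula gives $G(x)\le Ce^{-2MJ(x/M)}$, and the product gives
$$
|G(x+iy)/G(x)|^2=\prod_{|j|>M}\Big(1+\frac{y^2}{(j-x)^2}\Big)\le e^{4y^2/M}.
$$

Let $x_M=\lfloor aM/2\rfloor+\frac12$. Let $\mathcal C$ be the positively oriented boundary of the rectangle $|x|\le x_M$, $|y|\le\varepsilon M/4$. For $z=x+iy\in\mathcal C$ we have $|\sin(\pi z/q)|\ge C^{-1}e^{\pi|y|/q}$. The function $U(x+iy)$ is nondecreasing in $|y|$, so on $\mathcal C$ we also have $\mathcal E(z)\ge\mathcal E(x)=e^{-MJ(x/M)}$. Lemma 10(2) now gives
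$$
\Big|\frac{G(z)}{\widetilde S(z)}\Big|\le M^C\exp\Big(-MJ(x/M)-\varepsilon|y|+\frac{2y^2}M\Big)\le M^Ce^{-MJ(x/M)-\varepsilon|y|/2}\le e^{-c_1M}\quad\text{on }\mathcal C. \tag{5}
$$

Let $K$ be the sum of the principal parts of $G/\widetilde S$ at its poles inside $\mathcal C$, and let $F=\widetilde SK$. Then $F$ is entire, even, and real on $\mathbb R$. By the residue theorem, $F=G+\widetilde SD$ inside $\mathcal C$ and $F=\widetilde SD$ outside, where
$$
D(z)=\frac1{2\pi i}\oint_{\mathcal C}\frac{G(\zeta)}{\widetilde S(\zeta)}\,\frac{\mathrm d\zeta}{z-\zeta}.
$$
Every integer is at distance at least $1/2$ from $\mathcal C$. Hence (4) and (5) give
$$
F(n)=G(n)\mathbf 1_{\{|n|<x_M\}}+e_n,\qquad |e_n|\le e^{-c_2M}\langle n\rangle^{-2}\mathcal E(n),\qquad e_n=0\ \text{ for }n\in\Lambda. \tag{6}
$$

The rational function $K$ vanishes at infinity. So (4) and Lemma 9(3) give $|F(z)|\le C_M\langle z\rangle^{-2}e^{\theta|\operatorname{Im}z|}$ for some $C_M<\infty$. By the Paley–Wiener theorem, the Fourier transform of $F$ is continuous and vanishes outside $(-\theta,\theta)$. Poisson summation yields
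$$
\sum_{n\in\mathbb Z}F(n)e^{inx}=0\qquad(\theta\le|x|\le\pi). \tag{7}
$$

Define a real polynomial $H_0$ of degree at most $M$ by
$$
H_0(\sin^2(x/2))=\sum_{|n|<aM+1}F(n)e^{inx}.
$$
By (6), $F(n)=0$ for $aM+1\le|n|\le bM$. Therefore (7) and Lemma 9(2) give
$$
\|H_0\|_\omega\le\sum_{|n|>bM}|e_n|\le e^{-LM}.
$$

The $n$th Fourier coefficient of $H_0-(1-p)^M$ is $e_n\mathbf 1_{\{|n|<aM+1\}}-G(n)\mathbf 1_{\{|n|>x_M\}}$. For $|n|<aM+1$, Lemma 9(1) and the Lipschitz property give $\mathcal E(n)\le Ce^{-MJ(n/M)}$. For $x_M<|n|\le M$, we have $G(n)\le e^{-MJ(a/3)}e^{-MJ(n/M)}$. By Lemma 8,
$$
\|H_0-(1-p)^M\|_{\mathrm B}\le e^{-c_3M}.
$$
In particular $H_0(0)\to1$. The polynomial $H(p)=\big(H_0(p)-H_0(1)p^M\big)/H_0(0)$ has all the required properties. ∎

*Proof of Theorem 7(b).* Choose $a$ with $\varphi>\theta$ and $L<\gamma$. Let $\varepsilon=(\varphi-\theta)/2$ and $A=\|H\|_{\mathrm B}\ge1$, and set
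$$
F(z)=\frac1{2\pi}\int_{-\theta}^{\theta}H(\sin^2(x/2))\,e^{-izx}\,\mathrm dx .
$$
Then $|F(z)|\le Ae^{\theta|\operatorname{Im}z|}$. Also $|F(n)-\widehat H_n|\le e^{-\gamma M}$ for all integers $n$, where $\widehat H_n=0$ for $|n|>M$. Lemma 8 and the two inequalities in Lemma 9 imply
$$
|F(n)|\le2A\,\mathcal E(n)\qquad(n\in\mathbb Z). \tag{8}
$$

Fix an integer $j$ with $|j|\le M/2$, and let $F_j(z)=F(z)\operatorname{sinc}^{d+2}\big(\varepsilon(z-j)/(d+2)\big)$. Then $F_j(j)=F(j)$ and
$$
|F_j(z)|\le CM^{d+2}\langle z\rangle^{-d-2}e^{\varepsilon|\operatorname{Im}z|}|F(z)|. \tag{9}
$$
Consider large squares centred at $0$ whose vertical sides have half-integer abscissae. On their boundaries, Lemmas 9(3) and 10(2) give $F_j(\zeta)e^{\pm i\varepsilon\zeta}/S(\zeta)=O(|\zeta|^{-2})$, for fixed $M$ and $H$. The residue theorem therefore gives the interpolation formula
$$
F_j(z)e^{\pm i\varepsilon z}=\sum_{n\in\Lambda}\frac{F_j(n)e^{\pm i\varepsilon n}}{S'(n)}\,\frac{S(z)}{z-n}.
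$$
Choose the sign for which $|e^{\pm i\varepsilon z}|=e^{\varepsilon|\operatorname{Im}z|}$. By (8), (9) and Lemma 10,
$$
|F_j(z)|\le CAM^{2d+2}\,\mathcal E(z)\,e^{-\varepsilon|\operatorname{Im}z|}\qquad(|z|\le M). \tag{10}
$$

Let $\overline U(x,\delta)$ be the mean of $U$ on the circle with centre $x$ and radius $\delta$. By Jensen's formula and $\rho(0)=0$,
$$
\overline U(0,\delta)=2\int_0^\delta\log(\delta/t)\rho(t)\,\mathrm dt=o(\delta)\qquad(\delta\to0).
$$
Since $U$ is Lipschitz, we can fix $\delta,\delta'\in(0,\frac12)$ such that $\overline U(x,\delta)\le\varepsilon\delta/\pi$ for $|x|\le\delta'$.

Apply the sub-mean inequality to $\log|F_j|$ on the circle $|z-j|=\delta M$. The mean of $|\operatorname{Im}z|$ there is $2\delta M/\pi$, so (10) gives
$$
|F(j)|\le CAM^{2d+2}e^{-\varepsilon\delta M/\pi}\qquad(|j|\le\delta'M).
$$
Using Lemma 8 for the remaining coefficients, we obtain
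$$
1=H(0)=\sum_{|j|\le M}\widehat H_j\le(2M+1)\Big(CAM^{2d+2}e^{-\varepsilon\delta M/\pi}+e^{-\gamma M}+Ae^{-MJ(\delta')}\Big).
$$
This forces $A\ge e^{cM}$ for some $c>0$ and all large $M$. ∎

### 2.3 Related works

The closest results are those of [4, 11, 16] described above. The keys $V_i/w(X^i)$ come from sequential Poisson sampling [13] and priority sampling [10]. Returning the draw with the smallest key is the *uniform race* of [16], whose selection probabilities are the weights (3) for $h=(1,0,\dots,0)$. The fact that a draw with a small key has law exactly $\mu$ is the basis of [16] as well as of Lemma 5. Problems with two weight levels, as in Lemma 6, are used for lower bounds on selection rules in [3, 11, 16]. Those bounds rest on the probability of missing the heavy level, which Theorem 2 shows is not the limit for estimation.

With a random, unbounded number of draws, the bias can be removed altogether [12], and this can be done with the asymptotic efficiency of SNIS [6]. Our results concern a hard budget, one of the settings in which [4, Appendix C.1] compares the two approaches experimentally. Doss and Sethuraman [8] showed, in a general setting with no unbiased estimator, that vanishing bias forces diverging variance. Theorems 3 and 4 are quantitative results of this kind.

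Complex analysis was used for related extremal problems in population recovery [5, 14], and the proof of Theorem 4 is in that spirit. Lemma 8 is an elementary counterpart of the diagonalization of Bernstein–Durrmeyer operators [7]. Constructing an entire function by discretizing a potential is classical in the multiplier theory originating with Beurling and Malliavin [2]. The constraint $\rho\le1$ and the saturated interval $[a,b]$ are familiar from the constrained equilibrium problems of Rakhmanov [15] and Dragnev and Saff [9]. We are not aware of an earlier solution of the extremal problem in Theorem 7.

## 3 Conclusion

We have found the exact exponential rate at which the bias of SNIS can be reduced while its error guarantees are kept. For large $\omega$, the exponent is about $\pi^2$ times the one guaranteed for BR-SNIS and about $\pi^2/2$ times the optimum for nonnegative weights. An exponentially small amount of negative weight suffices for this gain.

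Theorems 2 and 3 are asymptotic in $M$ for fixed $\omega\ge7$, and we make no claim about performance at practical budgets. The construction needs an upper bound on $\omega(\mathsf P)$. If only the MSE on $\mathcal P_\omega$ is constrained, our results place the optimal exponent between $\beta(\omega)$ and $9/(\omega-1)$ but do not determine it.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Put $\tau=a/b$, $\tau'=\sqrt{1-\tau^2}$, $\Delta=\sqrt{1-\tau^2\sin^2u}$ and $v_a(u)=\operatorname{artanh}(a\sin u)/\sin u$. Then $a\le v_a\le\operatorname{artanh}a$. Differentiation in $a$ shows that $\int_0^{\pi/2}v_a=\frac\pi2\arcsin a$. The substitution $t=a\sin u$ turns (1) into
$$
\int_0^{\pi/2}\frac{v_a(u)}{\Delta}\,\mathrm du=\frac{\pi^2}2. \tag{11}
$$
The left side is continuous and strictly increasing in both $a$ and $\tau$. It is less than $\pi^2/4$ at $\tau=0$ and tends to infinity as $\tau\to1$. So there is a unique solution $\tau(a)\in(0,1)$, and it is continuous and decreasing in $a$.

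The same substitution and (11) give
$$
\varphi(a)=\frac2\pi\int_0^{\pi/2}v_a(u)\,\frac{1-\tau\sin^2u}{\Delta}\,\mathrm du .
$$
The fraction is positive, and its derivative in $\tau$ is $(\tau-1)\sin^2u/\Delta^3\le0$. Hence $\varphi$ is continuous and strictly increasing.

For the continuity of $L$, substitute $t=a(1-x)$ and $s=a+(b-a)y$ in (2). Locally uniformly in $a$, the integrand is bounded by a multiple of $\sqrt y/(\sqrt x\,(x+y))\le(xy)^{-1/2}$. Dominated convergence applies.

Next, $(1-\tau\sin^2u)^2-\Delta^2\cos^2u=(1-\tau)^2\sin^2u$ and $1-\tau\sin^2u\le\Delta^2$. Thus the fraction lies between $\cos u$ and $\Delta\le\min(1,\cos u+\tau')$. With $\chi(a)=\int_0^at^{-1}\operatorname{artanh}t\,\mathrm dt$, this gives
$$
\frac2\pi\chi(a)\le\varphi(a)\le\min\Big\{\arcsin a,\ \frac2\pi\chi(a)+\tau'\operatorname{artanh}a\Big\}. \tag{12}
$$
Since $\chi(1)=\pi^2/8$, the range of $\varphi$ contains $(0,\pi/4)$. This interval contains $\theta_\omega$ for $\omega\ge7$, because $\sin^2(\pi/8)>1/7$.

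Let $\varphi(a)=\theta_\omega$. By (12), $a\ge\sin\theta_\omega$. Therefore
$$
\beta(\omega)\ge J(a)\ge\frac{a^2}2\ge\frac{2(\omega-1)}{\omega^2}>\frac1{\omega-1}\ge-\log(1-1/\omega).
$$

Finally let $\omega\to\infty$, so that $a\to0$. Equation (11) and the standard bound $\int_0^{\pi/2}\mathrm du/\Delta\le\pi/2+\log(1/\tau')$ give
$$
\tau'\le\exp\Big(\frac\pi2-\frac{\pi^2}{2\operatorname{artanh}a}\Big)=O(e^{-1/a}).
$$
Hence $b-a=O(e^{-1/a})$, and $b<1$ for small $a$. Lemma 9, whose proof uses only (1) and (2), gives $J(a)\le L(a)\le J(b)$. So $\beta(\omega)=a^2/2+O(a^4)$. By (12), $\theta_\omega=2a/\pi+O(a^3)$, that is, $a=\pi\omega^{-1/2}(1+O(1/\omega))$. The expansion follows. ∎

### A.2 Proof of Lemma 5

The keys have the continuous distribution function $\Psi(t)=\lambda(\min(1,tw))$. The variables $Y_i=\Psi(V_i/w(X^i))$ are therefore independent and uniform, and almost surely have the same ranks as the keys. Let $m(p)=\mathbb E[f(X^1)\mid Y_1=p]\in[-1,1]$.

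For $0\le t\le1/\|w\|_\infty$ we have $\Psi(t)=t\lambda(w)$ and
$$
\int_0^{\Psi(t)}m(p)\,\mathrm dp=\mathbb E\big[f(X^1)\mathbf 1_{\{V_1\le tw(X^1)\}}\big]=t\lambda(wf)=\mu(f)\Psi(t).
$$
Hence $m=\mu(f)$ almost everywhere on $[0,1/\omega]$.

Given $X^i$ and $Y_i=p$, the variable $\mathrm{rk}_i-1$ is binomial with parameters $M-1$ and $p$. Thus
$$
\mathbb E[T_h]=M\int_0^1m(p)\sum_{k=0}^{M-1}(h_k-h_{k+1})\binom{M-1}kp^k(1-p)^{M-1-k}\,\mathrm dp=-\int_0^1mH'.
$$
Since $-\int_0^1H'=1$, the bias equals $-\int_{1/\omega}^1(m-\mu(f))H'$. The polynomial $H$ has at most $M$ intervals of monotonicity, so $\int_{1/\omega}^1|H'|\le2M\|H\|_\omega$. This proves the bias bound.

Now fix the sample. Write $w_i=w(X^i)$, $w^*=\max_iw_i$ and $\Sigma=\sum_iw_i$. Let $W_i^0$ be the conditional probability that $\mathrm{rk}_i=1$. By (3), $\sum_i|W_i-W_i^0|\le2M\eta$, which bounds the negative parts.

Bernoulli's inequality gives $1-tw_j\ge(1-tw^*)^{w_j/w^*}$ for $0\le t\le1/w^*$. Hence
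$$
W_i^0=w_i\int_0^{1/w_i}\prod_{j\ne i}(1-tw_j)_+\,\mathrm dt\ \ge\ w_i\int_0^{1/w^*}(1-tw^*)^{\Sigma/w^*}\,\mathrm dt=\frac{w_i}{\Sigma+w^*}\ \ge\ \bar w_i\Big(1-\frac{w^*}\Sigma\Big).
$$
Both $W^0$ and $\bar w$ are probability vectors. So $\sum_i|W_i^0-\bar w_i|=2\sum_i(\bar w_i-W_i^0)_+\le2w^*/\Sigma$. ∎

### A.3 Proof of Theorem 2

Apply Theorem 7(a) with an exponent in $(\gamma,\beta(\omega))$. Lemma 5 gives parts 1 and 2, after decreasing $c$.

The estimator is invariant under scaling of $w$, so assume $\lambda(w)=1$. Put $Z=M^{-1}\sum_iw_i$ and $I=M^{-1}\sum_iw_if(X^i)$. The identity $\bar w_i=w_i/M+\bar w_i(1-Z)$ gives
$$
|\widehat\mu_M-I|\le|1-Z|,\qquad\max_i\bar w_i\le w^*/M+|1-Z| .
$$
By part 2,
$$
|T_h-\mu(f)|\le|I-\mu(f)|+3|1-Z|+2w^*/M+e^{-cM}. \tag{13}
$$
Each of $I-\mu(f)$, $1-Z$ and $w^*/M$ has second moment at most $\kappa(\mathsf P)/M$. For large $M$ we have $e^{-cM}\le M^{-1/2}$, so the root MSE is at most $7\sqrt{\kappa(\mathsf P)/M}$.

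By Hoeffding's inequality, with probability at least $1-\delta$ the first two terms of (13) sum to at most $5\,\omega(\mathsf P)\sqrt{\log(4/\delta)/(2M)}$. Since $5/\sqrt2<4$ and $w^*\le\omega(\mathsf P)$, part 3 follows for large $M$.

On $\mathcal P_\omega$ we have $\max_i\bar w_i\le2\omega/M$ unless $Z<1/2$, an event of probability at most $e^{-M/(2\omega^2)}$. Part 2 then gives $\|T_h-\widehat\mu_M\|_{L^2}=O(1/M)$ uniformly. Both estimators have root MSE $O(M^{-1/2})$, and part 4 follows. ∎

### A.4 Proof of Lemma 6

Fix $p\in(0,1]$ and $\sigma\in\{-1,1\}$. Divide $[0,1)$ into $n$ equal cells and mark $\lceil pn\rceil$ of them uniformly at random. Set $(w,f)=(1,\sigma)$ on the marked cells and $(w,f)=(\varepsilon,0)$ elsewhere. Every resulting problem belongs to $\mathcal P_{1/p}$. The value $\mu(f)$ does not depend on the marking. As $n\to\infty$ it tends to $\sigma u$, where
$$
u=\frac p{p+\varepsilon(1-p)},\qquad 0\le1-u\le\varepsilon/p .
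$$

We may assume that the algorithm never repeats a point, since a repeated query can be replaced by a new one whose answer is ignored. On these problems its output is a function $T_\sigma(\zeta,\xi)$ of the seed $\zeta$ and of the vector $\xi\in\{0,1\}^M$ recording which queries hit marked cells. This function does not depend on $n$ or $p$, and $T_1(\zeta,0)=T_{-1}(\zeta,0)$.

Fix $\zeta$ and $\xi$. The $M$ points queried along the answers $\xi$ lie in distinct cells for all large $n$. So the conditional probability of $\xi$ given $\zeta$ tends to $p^{|\xi|}(1-p)^{M-|\xi|}$. By dominated convergence, the law of $(\zeta,\xi)$ converges in total variation. Under the limit law, $\xi$ has independent Bernoulli($p$) coordinates and is independent of $\zeta$. Write $\mathbb E_p$ for expectation under this law.

Moment bounds pass to the limit by truncation and monotone convergence:
$$
\mathbb E_p\big[|T_\sigma-\sigma u|^\alpha\big]^{1/\alpha}\le\operatorname{err}_{\alpha,1/p}(T).
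$$
For $p\ge1/\omega$, the second moments are bounded uniformly in $n$. The means therefore converge, and $|\mathbb E_p[T_\sigma]-\sigma u|\le\operatorname{bias}_\omega(T)$.

Define
$$
Y=1-\tfrac12(T_1-T_{-1})=(1-u)-\tfrac12(T_1-u)+\tfrac12(T_{-1}+u).
$$
Let $h_k$ be the mean of $Y$ when $\xi$ is uniform on $\{|\xi|=k\}$ and independent of $\zeta$. These numbers do not depend on $p$, and they are finite by the moment bound at $p=1/\omega$. We have $h_0=1$ and $H(p)=\mathbb E_p[Y]$. The claims follow from the triangle inequality and conditional Jensen's inequality. ∎

### A.5 Proof of Theorem 3

Fix $\gamma'\in(\beta(\omega),\gamma)$. Let $c'$ be the constant of Theorem 7(b) for $\gamma'$, and put $c=c'/2$. Suppose that one of the two properties fails, with $M\ge\omega$. Then $\operatorname{err}_{2,\omega}(T)<\infty$.

Lemma 6 with $\varepsilon=e^{-\gamma M}/\omega$ gives $H$ with $H(0)=1$ and $\|H\|_\omega\le2e^{-\gamma M}\le e^{-\gamma'M}$ for large $M$. By Theorem 7(b), $\|H\|_{\mathrm B}\ge e^{2cM}$.

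If property 1 fails, then $\operatorname{err}_{2,M}(T)\le e^{cM/2}$. For $k\ge1$, take $p=k/M$ and $\alpha=2$ in Lemma 6. Since $B_k(k/M)\ge1/(M+1)$, we get $|h_k|\le\sqrt{M+1}\,(e^{cM/2}+M)$.

If property 2 fails, then on $\mathcal P_\omega$ we have $\mathbb P(|T-\mu(f)|>e^{cM}t)\le4e^{-t^2}$ for all $t\ge0$. Hence
$$
\operatorname{err}_{2M,2}(T)\le(4\,M!)^{1/(2M)}e^{cM}\le2\sqrt M\,e^{cM}.
$$
Take $p=1/2$ and $\alpha=2M$. Since $B_k(1/2)\ge2^{-M}$, we get $|h_k|\le\sqrt2\,(2\sqrt M\,e^{cM}+2)$.

For large $M$, either bound contradicts $\|H\|_{\mathrm B}\ge e^{2cM}$. ∎

### A.6 Proof of Theorem 4

Let $H$ be given by Lemma 6. Put $p=1/\omega$, $A=\operatorname{err}_{2,\omega}(T)+\varepsilon\omega$ and $A'=\operatorname{bias}_\omega(T)+\varepsilon\omega$. For complex $z$, the Cauchy–Schwarz inequality gives
$$
|H(z)|^2\le A^2\sum_k\frac{|B_k(z)|^2}{B_k(p)}=A^2\Big(\frac{|z|^2}p+\frac{|1-z|^2}{1-p}\Big)^M=A^2\Big(1+\frac{|z-p|^2}{p(1-p)}\Big)^M .
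$$
Consider the disc $|z-p|<3p$, slit along $[p,4p]\subset[1/\omega,1]$. On the circle, $|H|^2\le A^2\big(\frac{\omega+8}{\omega-1}\big)^M$. On the slit, $|H|\le A'$.

The map $\zeta=\sqrt{(z-p)/(3p)}$ sends this domain onto the upper half of the unit disc, and sends $0$ to $i/\sqrt3$. The harmonic measure of the circle is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$, which equals $2/3$ at that point. Since $\log|H|$ is subharmonic,
$$
1=|H(0)|^3\le A'A^2\Big(\frac{\omega+8}{\omega-1}\Big)^M .
$$
Let $\varepsilon\to0$. ∎

## Appendix B: Polynomials, potentials and entire functions

### B.1 Proof of Lemma 8

We use two identities. First, $J(s)=\sup_{y\in\mathbb R}(sy-\log\cosh y)$ for $|s|\le1$. Second, $z=\sin^2((x+iy)/2)$ satisfies $|z|+|1-z|=\cosh y$. Every complex $z$ has this form.

The Bernstein expansion gives $|H(z)|\le\|H\|_{\mathrm B}(|z|+|1-z|)^M$. Computing Fourier coefficients on the line of height $y$ gives $|\widehat H_n|e^{-ny}\le\|H\|_{\mathrm B}\cosh^My$. Optimizing over $y$ yields $A\le\|H\|_{\mathrm B}$.

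Conversely, $|\widehat H_n|e^{-ny}\le A\cosh^My$ for all $n$ and $y$. So $|H(z)|\le(2M+1)A(|z|+|1-z|)^M$ on $\mathbb C$. With $z=u/(1+u)$ this reads
$$
\Big|\sum_kh_k\binom Mku^k\Big|\le(2M+1)A(1+|u|)^M .
$$
Cauchy's estimate on $|u|=p/(1-p)$ gives $|h_k|B_k(p)\le(2M+1)A$ for $p\in(0,1)$, and hence for $p\in[0,1]$. Take $p=k/M$, where $B_k(p)\ge1/(M+1)$. ∎

### B.2 Proof of Lemma 9

On the upper half-plane, let $R(s)=\sqrt{a^2-s^2}\sqrt{b^2-s^2}$, with principal roots. Its boundary values are $r$ on $[0,a]$, $-ir$ on $[a,b]$ and $-r$ on $[b,\infty)$. Define
$$
g(s)=\pi-\frac2\pi R(s)\int_0^a\frac{t\operatorname{artanh}t}{r(t)\,(t^2-s^2)}\,\mathrm dt .
$$
This function is holomorphic and satisfies $g(-\bar s)=\overline{g(s)}$. At infinity, $g(s)=\varphi+O(|s|^{-2})$.

*Step 1: boundary values.* The function $\psi(t)=t\operatorname{artanh}t/\sqrt{b^2-t^2}$ is a holomorphic function of $t^2$ for $|t|<\min(1,b)$. We use the identity
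$$
\int_0^a\frac{\mathrm dt}{(t^2-s^2)\sqrt{a^2-t^2}}=\frac{i\pi}{2s\sqrt{a^2-s^2}},
$$
which can be checked on the imaginary axis. For $|s|<\min(1,b)$ it gives
$$
g(s)=\pi-i\operatorname{artanh}s-\frac2\pi R(s)Q(s),\qquad Q(s)=\int_0^a\frac{\psi(t)-\psi(s)}{t^2-s^2}\,\frac{\mathrm dt}{\sqrt{a^2-t^2}}. \tag{14}
$$
Here $Q$ is holomorphic near $[-a,a]$ and real on it. Consequently $g$ is bounded and continuous on the closed upper half-plane. Its boundary values are as follows.

- On $[0,a]$, $\operatorname{Im}g=-\operatorname{artanh}s$. Also $\operatorname{Re}g(a)=\pi$, and $g(0)=0$ by (1).
- On $[a,b]$, $\operatorname{Re}g=\pi$ and $\operatorname{Im}g\le0$. By (2), $\int_a^b\operatorname{Im}g=J(a)-L$.
- On $[b,\infty)$, $g$ is real and $g\le\pi$. For $t\le a$ we have $r(s)t^2/(s^2-t^2)\le ab$, so (1) gives $g\ge0$.

*Step 2: two inequalities.* On the closed first quadrant put
$$
\mathcal V(s)=\operatorname{Im}g(s)+\frac12\log\Big|\frac{1+s}{1-s}\Big|,
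$$
and extend it by $\mathcal V(\bar s)=\mathcal V(s)$. Since $\operatorname{Re}g$ is constant on $(a,b)$, Schwarz reflection shows that the even extension of $\operatorname{Im}g$ is harmonic across $(a,b)$. So $\mathcal V$ is superharmonic and bounded below on
$$
\{\operatorname{Re}s>0\}\setminus\big((0,a]\cup[b,\infty)\big).
$$
It vanishes on the imaginary axis, on $[0,a]$ and at infinity. It is nonnegative on $[b,\infty)$. The minimum principle gives $\mathcal V\ge0$. In particular,
$$
\operatorname{Im}g(s)\ge-\operatorname{artanh}s\qquad(0\le s<1). \tag{15}
$$

By (14), $g+i\operatorname{artanh}$ extends holomorphically across $(0,a)$, where it is real and equal to $\operatorname{Re}g$. Just above this interval its imaginary part is $\mathcal V\ge0$. Its derivative on $(0,a)$ is therefore nonnegative. Hence $\operatorname{Re}g$ increases from $0$ to $\pi$ on $[0,a]$.

*Step 3: the potential.* Set $\rho=\operatorname{Re}g/\pi$ on $[0,\infty)$. By Steps 1 and 2, $\rho$ has the stated properties. Since $\rho$ is bounded, $U$ is continuous on $\mathbb C$. It is symmetric about both axes, and $U(0)=0$. For $s=x+iy$ with $y>0$,
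$$
U_y+iU_x=i\int_0^\infty\Big(\frac1{s-t}+\frac1{s+t}\Big)\rho(t)\,\mathrm dt .
$$
The real part of the right side is the Poisson integral of $\pi\rho(|t|)$, which is $\operatorname{Re}g$. Both this function and $g$ are holomorphic and real on the imaginary axis. Hence $U_y+iU_x=g$.

It follows that $U$ is Lipschitz and that $U(x)=\int_0^x\operatorname{Im}g$ for $x\ge0$. Step 1 and (15) give properties 1 and 2. Finally, for $y\ge0$,
$$
U(x+iy)-\varphi y=U(x)+\int_0^y\big(\operatorname{Re}g(x+it)-\varphi\big)\,\mathrm dt .
$$
This is bounded, because $U$ is bounded on $\mathbb R$ and $|g(s)-\varphi|\le C/(1+|s|^2)$. ∎

### B.3 Proof of Lemma 10

Let $N(t)=\int_0^t\rho(u/M)\,\mathrm du$. For $n\ge1$, include $\pm n$ in $\Lambda$ if $\lfloor N(n)\rfloor>\lfloor N(n-1)\rfloor$. If $aM+1\le n\le bM$, then $N(n)=N(n-1)+1$, so $n\in\Lambda$. Since $0\le\rho\le1$, the number of elements of $\Lambda$ in $(0,t]$ is $\nu(t)=\lfloor N(\lfloor t\rfloor)\rfloor$, and $0\le N-\nu\le2$.

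Suppose first that $|\operatorname{Im}z|\ge1$, and let $\ell(t)=\log|1-z^2/t^2|$. Then
$$
\log|S(z)|-\log\mathcal E(z)=\int_0^\infty\ell\,\mathrm d(\nu-N). \tag{16}
$$
One of the factors $|1\pm z/t|$ is at least $1$, and the other is at least $|\operatorname{Im}z|/|z|$. Hence
$$
-\log|z|\le\ell(t)\le\log(1+|z|^2/t^2).
$$
Moreover $e^{2\ell}$ is a quadratic polynomial in $t^{-2}$, so $\ell$ has at most two intervals of monotonicity. Thus $\int_0^{1/2}|\ell|$, $|\ell(1/2)|$ and the total variation of $\ell$ on $[1/2,\infty)$ are all $O(\log\langle z\rangle)$.

Split (16) at $1/2$ and integrate by parts on $[1/2,\infty)$. This shows that (16) is $O(\log\langle z\rangle)$, with an absolute constant. Since also $|z-n|\ge1$, claims 1 and 2 hold for $|\operatorname{Im}z|\ge1$.

Now let $z=x+iy$ with $|y|<1$. Since $U$ is Lipschitz, the ratio $\mathcal E(z)/\mathcal E(x+i)$ lies between positive constants that do not depend on $M$. The zeros of $S$ are real, so $|S(z)|$ and $|S(z)/(z-n)|$ are nondecreasing in $|y|$. Comparison with $x+i$ proves claim 1.

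For $x\in\mathbb Z+\frac12$ and for $n\in\Lambda$, respectively,
$$
\frac{|S(x+i)|^2}{|S(x)|^2}\le\prod_{j\in\mathbb Z}\Big(1+\frac1{(j+1/2)^2}\Big)<\infty,\qquad
\frac{|S(n+i)|^2}{|S'(n)|^2}\le\prod_{j\ne0}\Big(1+\frac1{j^2}\Big)<\infty .
$$
These bounds prove claims 2 and 3. All multiplicative constants can be absorbed by increasing $d$, since $\langle z\rangle\ge2$. ∎
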